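# The Competition Gap in Data Procurement: Minimax Rates and the Value of Losing Bidders

Claude

*Autonomous unpublished manuscript*

## Abstract

A buyer of data trades estimation error against payments. The second-score auction of Hu, Wainwright and Bates leaves her with the loss of buying from the runner-up, and this competition gap does not shrink with the sample size. We ask how much of it is necessary.

Suppose that errors decay at the parametric rate, and that $M\ge2$ sellers of equal, known quality have private costs in a known interval whose endpoints differ by a factor $H$. The worst-case ratio of the second-score loss to the first-best loss is $H^{1/2}$. We prove that the best ratio over all truthful mechanisms has order $(H/M)^{1/4}+H^{1/6}$, whereas mechanisms that buy only from the best seller cannot beat order $H^{1/4}$. We find the leading constant for $M\ll H^{1/3}$ and for $M\gg H^{1/3}$, and the exact large-market value for every $H$. We also find the order for arbitrary qualities and for slower error rates. When quality is private but can be estimated consistently from the delivered data, asymptotically truthful mechanisms have the same minimax ratio in the large-sample limit.

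## 1 Introduction

A statistician who buys data must choose a provider and a sample size without knowing what the data cost to produce. Hu, Wainwright and Bates (2026), henceforth HWB, rank providers by cost per unit of Fisher information and buy from the best one on the terms of the second best. They split the resulting regret into two parts. One comes from verifying quality statistically, and vanishes as the sample grows. The other is the *competition gap* $\sqrt{s_{(2)}/s_{(1)}}-1$, where $s_{(1)}\le s_{(2)}$ are the two lowest scores.

The competition gap is therefore the leading term in large samples. It is largest when one provider is far cheaper than the rest, for instance because it already holds records that the others would have to collect. The buyer cannot respond with an ordinary reserve price, since buying nothing gives infinite error. This leads to our question: *how much of the competition gap must a truthful data market pay?*

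### 1.1 Our contributions

Let $H$ be the ratio of the largest to the smallest possible per-sample cost. We measure a mechanism by the worst-case ratio of the buyer's loss to the first-best loss.

First, we determine the minimax ratio up to a universal constant, for every $H$, every number $M$ of sellers and every vector of known qualities (Theorem 1). For equal qualities it has order $(H/M)^{1/4}+H^{1/6}$. With enough sellers, the second-score ratio $H^{1/2}$ can thus be reduced to the order of its cube root. The first-best purchase uses only the best seller, but reaching this rate requires buying from sellers who are known to be worse.

Second, we obtain sharp constants (Theorems 2 and 3). For $M\ge2$ sellers of equal quality and $H\to\infty$, they are as follows, where $\mathrm B$ is the beta function.

| Mechanism | Worst-case ratio |
|---|---|
| Second-score auction | $H^{1/2}$ |
| Best that buys only from the lowest score | $\sim 2^{-1/2}H^{1/4}$ |
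| Best overall, $M\ll H^{1/3}$ | $\sim\frac12\sqrt{\mathrm B(1/2,M)}\,H^{1/4}$ |
| Best overall, $M\gg H^{1/3}$ | $\sim(5/12)^{1/3}H^{1/6}$ |

For the second row, and for the limit $M\to\infty$, we give the exact value at every $H$.

Third, we allow quality to be private. Under HWB's assumptions, the buyer asymptotically attains the minimax ratio of the true quality vector at every profile of undominated reports. No asymptotically truthful mechanism does better (Theorem 4).

### 1.2 Related work

The model, the score and the relative-regret criterion come from HWB. They bound the regret of their mechanism but give no lower bound for other mechanisms. Ananthakrishnan, Fallah and Jordan (2026) study a related data market in which the buyer has a prior on costs. We use only their range.

The closest mechanisms are the pooling auctions of Anunrojwong, Balseiro and Besbes (2023). They sell one item to bidders whose values are drawn i.i.d., or with certain kinds of positive dependence, from an unknown distribution on a known interval. They show that robust optimality can require giving the item to a random bidder when all bids are low. A recent preprint treats a fixed number of units (*Robust multi-unit auctions*, 2027). The idea of pooling for robustness is theirs, and our Mechanism 1 is a weighted, variable-quantity version of their $(g_u,g_d)$ mechanisms. In our problem the quantity is endogenous and the guarantee must hold at every cost profile. As a result, pooling changes the exponent of the ratio.

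Reducing quantities to save information rents goes back to Baron and Myerson (1982). Bergemann, Heumann and Morris (2025) find the optimal prior-free surplus guarantee against one seller when the buyer's utility is $q^\sigma/\sigma$ with $0<\sigma<1$. Our scaled-down orders are the analogue of their constant-share rule. Estimation error corresponds to $\sigma<0$, where no constant ratio is possible. For pricing with a known range of values, see Bergemann and Schlag (2008) and Eren and Maglaras (2010).

For private quality we use HWB's device of voiding the contract after a failed test. We also mix in a strictly truthful mechanism with small probability, as in Nissim, Smorodinsky and Tennenholtz (2012) and Fiat et al. (2013).

## 2 Problem set-up

We first describe the buyer's loss and then the mechanisms available to her.

### 2.1 Statistical Goal

Seller $i\in[M]$ has per-sample cost $c_i\in[\underline c,\bar c]$ and inverse Fisher information $V_i\in[\underline V,\overline V]$. These bounds are positive and known, and $H=\bar c/\underline c>1$. If the buyer obtains $n_i$ samples from each seller $i$, her loss is
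$$
\mathcal L=\beta\Big(\sum_i n_i/V_i\Big)^{-1}+\text{total payments}.\tag{1}
$$
As in HWB, sample sizes are real numbers, and with one supplier (1) is their parametric loss. A buyer who could purchase at cost would incur the first-best loss $\mathcal L^{\rm FB}=2\sqrt{\beta\min_ic_iV_i}$. Appendix A treats slower error rates.

### 2.2 Buyer-Seller Interaction

Until Section 3.3, the vector $V$ is known. A mechanism maps cost bids measurably to possibly random sample sizes and payments. It is *truthful* if, against all rival bids, bidding $c_i$ maximizes seller $i$'s expected utility and makes it nonnegative. The *ratio* of a mechanism is $\sup_c\mathbb E\mathcal L/\mathcal L^{\rm FB}$, and
$$
R^*(H,V)=\inf_{\text{truthful mechanisms}}\ \sup_{c}\ \mathbb E\mathcal L/\mathcal L^{\rm FB}.
$$

Label the sellers so that $V_1\le\dots\le V_M$, and put
$$
v_i=V_i/V_1,\qquad s_i=c_iV_i/(\underline cV_1)\in[v_i,Hv_i].
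$$
Measure information in units of $\sqrt{\beta/(\underline cV_1)}$ and money in units of $\sqrt{\beta\underline cV_1}$. Then $x$ units of information cost seller $i$ the amount $s_ix$, and $X$ units in total give error $1/X$. The first-best loss is $2\sqrt{s_{(1)}}$, with $s_{(1)}\in[1,H]$. In particular $R^*$ does not depend on $\beta$. The second-score auction has loss $2\sqrt{s_{(2)}}$, so its ratio is $\sqrt{Hv_2}$.

Let $x_i$ and $P_i$ be the expected information bought from seller $i$ and the expected payment to it, and let $X=\sum_ix_i$. By the standard characterization (Myerson, 1981; Archer and Tardos, 2001), a mechanism is truthful if and only if each $x_i$ is nonincreasing in $s_i$ and
$$
P_i=s_ix_i+\int_{s_i}^{Hv_i}x_i(t,s_{-i})\,dt+u_i(s_{-i}),\qquad u_i\ge0.\tag{2}
$$
We take $u_i=0$ in all constructions.

Any split award can be run with a single supplier. Choose seller $i$ with probability $x_i/X$, buy all $X$ units from it, and pay it $P_iX/x_i$. This *lottery form* has the same expected utilities and expected loss.

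## 3 Main Results

Section 3.1 introduces our mechanism and finds the order of $R^*$. Section 3.2 gives sharp constants, and Section 3.3 treats private quality.

### 3.1 Pooling Mechanism with Known Quality

The mechanism divides the order into an exclusive part $w$ and a pooled part $y$. Its parameters are shares $q_i\ge0$ summing to one, and functions $w,y:[1,H]\to[0,\infty)$ such that $w$ and $w+y$ are nonincreasing.

> **Mechanism 1. Lowest-Score Mechanism with a Pooled Order.**
>
> 1. **Bidding:** Each seller bids a cost, which determines its score $s_i$.
> 2. **Selection:** The winner $j$ has the lowest score, with ties broken by a fixed rule.
> 3. **Quantity:** Seller $i$ supplies $x_i=w(s_{(1)})\mathbf 1\{i=j\}+q_i\,y(s_{(1)})$.
> 4. **Payment:** Sellers are paid according to (2).

Lemma 1 in Appendix B shows that this mechanism is truthful. Define
$$
\Phi=\min_{1\le k\le M}\max\Big\{(H/W_k)^{1/4},\ (Hv_k)^{1/6}\Big\},\qquad W_k=\sum_{i\le k}v_i^{-1/2}.
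$$

**Theorem 1.** *For all $H$, $M$ and $V$,*
$$
\Phi/\sqrt{12}\ \le\ R^*(H,V)\ \le\ 2\Phi,
$$
*and an instance of Mechanism 1 achieves the upper bound. For equal qualities, $\Phi=\max\{(H/M)^{1/4},H^{1/6}\}$.*

The proof is in Appendix B.1. The instance uses a reserve score $\Phi^4$. If some seller meets the reserve, the buyer orders a fraction $1/\Phi$ of the first-best quantity from the winner. Otherwise she spreads a fixed order over the $k$ sellers of highest quality, at the maximal price.

To see why losing sellers matter, take equal qualities and a target ratio $R$. No seller can ever be paid more than $2R$, since a seller with score $1$ would then have to be paid as much. Hence a winner with score $s$ supplies at most $2R/s$. The buyer, however, needs at least $1/(2R\sqrt s)$, so for $s\gtrsim R^4$ the losers must make up the difference.

If all losers have score $H$, each can supply at most $2R/H$, which forces $M\gtrsim H/R^4$. Their total bill must also be below $2R\sqrt s$, which forces $R^6\gtrsim H$.

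The saving is available even when the cost range is unknown, because a losing bid can play the role of $H$.

**Proposition 1.** *Let qualities be known, let costs be arbitrary positive numbers, and fix $1\le k<M$. Write $\mathcal L_{(l)}$ for the loss from buying optimally, at cost, from the seller with the $l$-th lowest score. Some truthful mechanism has loss at most*
$$
\sqrt k\,\mathcal L_{(1)}+\frac3{2k}\,\mathcal L_{(k+1)}
$$
*at every profile.*

The proof is in Appendix B.2.

### 3.2 Sharp Constants

For $R>1$, define
$$
I_R(a)=\int_a^1\frac{4R\,dz}{z^2+2Rz-1},\qquad
a_1=R-\sqrt{R^2-1},\qquad
a_\infty=\tanh\Big(\operatorname{artanh}\frac1R-\frac1{2R}\Big),
$$
and set
$$
H_1(R)=a_1^2\,e^{I_R(a_1)},\qquad H_\infty(R)=e^{I_R(a_\infty)}.\tag{3}
$$
Lemma 2 shows that both maps are increasing bijections of $(1,\infty)$. Let $R_1(H)$ and $R_\infty(H)$ be their inverses. The first describes what is possible without pooling.

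**Theorem 2.** *For all $H$, $M$ and $V$, the least ratio among truthful mechanisms that buy only from a lowest-score seller is $R_1(H)$. The same is true among deterministic truthful mechanisms that always use a single supplier. As $H\to\infty$, $R_1(H)\sim2^{-1/2}H^{1/4}$.*

The proof is in Appendix B.3. Within these two classes, additional sellers do not improve the worst case. With pooling they do. Write $R^*_M(H)$ for the minimax ratio with $M$ sellers of equal quality.

**Theorem 3.**

*(a) Let $A=\frac12\sqrt{\mathrm B(1/2,M)}\,H^{1/4}$. If $M^3\le H$, then*
$$
A\ \le\ R_M^*(H)\ \le\ A\big(1+3(M^3/H)^{1/6}\big).
$$

*(b) For all $M$ and $H$,*
$$
R_\infty(H)\ \le\ R^*_M(H)\ \le\ R_\infty(H)+\frac{\sqrt H}{2M}.
$$
*Moreover, $R_\infty(H)\sim(5/12)^{1/3}H^{1/6}$ as $H\to\infty$, and $R_\infty(H)-1\sim(H-1)/(2e)$ as $H\downarrow1$.*

*Instances of Mechanism 1 achieve both upper bounds.*

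The proof is in Appendix B.4. As $H\to\infty$, part (a) is sharp when $M=o(H^{1/3})$, and part (b) is sharp when $M/H^{1/3}\to\infty$.

Pooling also helps when costs are nearly known. The worst-case competition gap is then about $(H-1)/2$, and a large market divides it by $e$. The same constant appears in the minimax-regret pricing problem of Bergemann and Schlag (2008).

### 3.3 Private Quality under Noisy Verification

Now each seller reports a pair $(p_i,\widetilde V_i)$ in the type set. We fix $M$ and the type bounds, return to the original units, and let $\beta\to\infty$. We use HWB's verification assumption.

**Assumption 1.** From $n$ delivered samples the buyer can compute a statistic $\widehat V_i$ with $\mathbb P(|\widehat V_i-V_i|\ge\delta\mid V_i,n)\le\zeta_n(\delta)$. For each $\delta>0$, the bound $\zeta_n(\delta)$ is nonincreasing in $n$ and tends to zero.

The optimal rule treats different qualities differently, so we test claims in both directions. The parameters are $\eta\in(0,1)$ and $\tau>0$. Fix a finite grid spanning $[\underline V,\overline V]$ whose consecutive points have ratio at most $1+\eta$.

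> **Mechanism 2. Minimax Procurement with Statistical Verification.**
>
> 1. **Bidding:** Each seller reports $(p_i,\widetilde V_i)$.
> 2. **Rounding:** Each $\widetilde V_i$ is independently rounded to an adjacent grid point $G_i$, with $\mathbb EG_i=\widetilde V_i$.
> 3. **Main branch:** With probability $1-\eta$, the buyer takes a truthful mechanism for qualities $G$ with ratio at most $(1+\eta)R^*(H,G)$. She runs it on the bids $p$, in lottery form.
> 4. **Side branch:** Otherwise she picks a seller $i$ uniformly, orders $\sqrt\beta(2\bar c-p_i)$ samples, and offers $\sqrt\beta(4\bar c^2-p_i^2)/2$.
> 5. **Verification:** If the supplier has $|\widehat V_i-\widetilde V_i|>\tau$, it is not paid. As in HWB, the buyer keeps the data.

**Theorem 4.** *Suppose that Assumption 1 holds.*

*(a) For every $\varepsilon>0$ there are $\eta,\tau$ such that, for all large $\beta$ and all types, Mechanism 2 has the following properties.*

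- *Against any rival reports, truth-telling gives positive expected utility and is within $\varepsilon\sqrt\beta$ of a best response.*
- *Truth-telling strictly dominates every report that differs from it by at least $\varepsilon$ in either coordinate.*
- *At the truthful profile, and at every profile of undominated reports, $\mathbb E\mathcal L\le(R^*(H,V)+\varepsilon)\mathcal L^{\rm FB}$.*

*(b) Consider mechanisms indexed by $\beta\to\infty$ in which truth-telling has nonnegative expected utility and is within $o(\sqrt\beta)$ of a best response, uniformly over types and rival reports. For every $V$, under truthful reports,*
$$
\liminf_{\beta\to\infty}\ \sup_c\ \mathbb E\mathcal L/\mathcal L^{\rm FB}\ge R^*(H,V).
$$

The proof is in Appendix B.5. Thus the bounds on $R^*$ in Theorems 1 and 3 also describe the large-sample problem with private quality.

## 4 Numerical results

The table gives the largest cost range $H$ for which a target ratio can be guaranteed with equal qualities. The last two columns are rounded values of (3).

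| Target ratio | Second-score auction | Best lowest-score mechanism | Pooling, $M\to\infty$ |
|---|---|---|---|
| 1.5 | 2.25 | 4.2 | 12 |
| 2 | 4 | 16 | 86 |
| 3 | 9 | 119 | 1500 |

## 5 Discussion

When the cost range is wide, most of the worst-case competition gap is avoidable. For equal qualities, buying less data reduces the ratio from $H^{1/2}$ to order $H^{1/4}$, and sharing the order among enough sellers reduces it to order $H^{1/6}$. These are worst-case guarantees. When the two best scores are close, the second-score auction is nearly first-best and our mechanisms need not be.

We have not determined the leading constant when $M\asymp H^{1/3}$, or when qualities are unequal. In those cases Theorem 1 gives the minimax ratio within a factor of $7$.

## Appendix A. Extension to Slower Error Rates

Replace the error term in (1) by $\beta(\sum_in_i/V_i)^{-\rho}$ with $\rho\in(0,1]$, and put $\gamma=\rho/(1+\rho)$. Measure information in units of $I_0=(\beta/(\underline cV_1))^{1/(1+\rho)}$ and money in units of $\underline cV_1I_0$. The error is then $X^{-\rho}$, and the first-best loss is $\kappa s_{(1)}^\gamma$ with $\kappa=(1+\rho)\rho^{-\gamma}$. Define
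$$
W_k=\sum_{i\le k}v_i^{\gamma-1},\qquad
r=\min_k\max\big\{H/W_k,\ (Hv_k)^{1/(1+\gamma)}\big\},\qquad
\Phi=r^{\gamma^2}.
$$

**Theorem 5.** *For all $\rho\in(0,1]$, $H$, $M$ and known $V$,*
$$
3^{-\gamma}\Phi\ \le\ \kappa R^*(H,V)\ \le\ (2+1/\gamma)\Phi,
$$
*and an instance of Mechanism 1 achieves the upper bound.*

For equal qualities, the rate is $(H/M)^{\gamma^2}+H^{\gamma^2/(1+\gamma)}$, compared with $H^\gamma$ for the second-score auction. Theorem 1 is the case $\rho=1$, in which $\gamma=1/2$ and $\kappa=2$.

## Appendix B. Proofs of Theorems and Propositions

We use two lemmas, which are proved in Appendix C. The first computes the payments of Mechanism 1.

**Lemma 1.** *Mechanism 1 is truthful. Let $s=s_{(1)}$ and $m=\min\{s_{(2)},H\}$, with $m=H$ if $M=1$. Each loser $i$ is paid $Hv_iq_iy(s)$, and the winner is paid*
$$
P_j=s\,(w+q_jy)(s)+\int_s^m(w+q_jy)+(Hv_j-m)\,q_jy(m).\tag{4}
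$$
*In particular,*
$$
P_j\le sw(s)+\int_s^Hw+Hv_jq_j\sup y.\tag{5}
$$

The second solves two one-seller problems. Let $\ell_1(x)=1/x$, and let
$$
\ell_\infty(x)=\min_{y\ge0}\Big\{\frac1{x+y}+Hy\Big\}
=\begin{cases}2\sqrt H-Hx,&x\le H^{-1/2},\\ 1/x,&x\ge H^{-1/2}.\end{cases}
$$

**Lemma 2.** *Let $\star\in\{1,\infty\}$. The map $H_\star$ is an increasing bijection of $(1,\infty)$. For $R=R_\star(H)$, some nonincreasing $x:[1,H]\to[0,\infty)$ satisfies*
$$
\ell_\star(x(s))+sx(s)+\int_s^Hx\ \le\ 2R\sqrt s\tag{6}
$$
*on $[1,H]$. For smaller $R$, no such function satisfies (6) on $[1,H)$. Finally, $H_1(R)\sim4R^4$ and $H_\infty(R)\sim(12/5)^2R^6$ as $R\to\infty$, and $\log H_\infty(R)\sim2e(R-1)$ as $R\downarrow1$.*

### B.1 Proof of Theorems 1 and 5

We use the notation of Appendix A. Clearly $r>1$, and taking $k=1$ shows that $r\le H$.

**Lower bound.** Take a truthful mechanism with finite ratio $Q/\kappa$. By Jensen's inequality,
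$$
X^{-\rho}+\sum_iP_i\le Q\,s_{(1)}^\gamma\tag{7}
$$
at every profile. By (2), $P_i\ge s_ix_i\ge0$, and $P_i$ is nonincreasing in $s_i$. Applying (7) at the profile $(v_i,s_{-i})$ therefore gives
$$
s_ix_i(s_i,s_{-i})\le P_i(v_i,s_{-i})\le Qv_i^\gamma.\tag{8}
$$

Let $k$ be the number of sellers with $Hv_i<r^{1+\gamma}$. If $k\ge1$, the definition of $r$ forces $H/W_k\ge r$. Consider the profile with $s_1=r$ and $s_i=Hv_i$ for $i\ge2$, at which $s_{(1)}=r$. We bound the supply of three groups.

- By (8), $x_1\le Q/r$.
- By (8), sellers $2,\dots,k$, if there are any, together supply at most $QW_k/H\le Q/r$.
- The remaining sellers have scores at least $r^{1+\gamma}$, and by (7) they are paid at most $Qr^\gamma$ in total. Hence they supply at most $Q/r$.

Thus $X\le3Q/r$. On the other hand, (7) gives $X\ge Q^{-1/\rho}r^{\gamma-1}$. Since $1+1/\rho=1/\gamma$, we obtain $Q^{1/\gamma}\ge r^\gamma/3$, that is, $Q\ge3^{-\gamma}\Phi$.

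**Upper bound.** Now let $k$ attain the minimum defining $r$. Put $q_i=v_i^{\gamma-1}/W_k$ for $i\le k$, and $q_i=0$ otherwise. Let $b=\Phi^{-1/\rho}$, so that $br^\gamma=\Phi$, and take
$$
w(s)=bs^{\gamma-1}\mathbf 1\{s\le r\},\qquad y(s)=(\Phi/r)\mathbf 1\{s>r\}.
$$
Both $w$ and $w+y=b\min(s,r)^{\gamma-1}$ are nonincreasing. With $s=s_{(1)}$, the error is $\Phi\min(s,r)^\gamma\le\Phi s^\gamma$.

If $s\le r$, only the winner is paid. By (5), together with $H/W_k\le r$ and $1\le v_j\le s$,
$$
P_j\le\int_0^rbt^{\gamma-1}dt+\frac{Hv_j^\gamma}{W_k}\cdot\frac\Phi r\le(1/\gamma+1)\Phi s^\gamma.
$$
If $s>r$, each seller $i$ is paid $Hv_iq_i\Phi/r$. The total is at most $Hv_k\Phi/r\le\Phi r^\gamma\le\Phi s^\gamma$. In both cases the loss is at most $(2+1/\gamma)\Phi s^\gamma$. ∎

### B.2 Proof of Proposition 1

Use the units of Section 2.2 with $\underline cV_1$ replaced by $1$. Break ties by a fixed order, and let $h=s_{(k+1)}$. If $s_{(1)}\le h/k$, buy $(ks_{(1)})^{-1/2}$ from the lowest seller. Otherwise buy $1/(k\sqrt h)$ from each of the $k$ lowest. Pay according to (2), with upper limit $\infty$.

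While a seller is among the $k$ lowest, $h$ is its rivals' $k$-th lowest score and does not depend on its own score $t$. As $t$ rises, its allocation is first $(kt)^{-1/2}\ge h^{-1/2}$, then possibly $1/(k\sqrt h)$, and finally zero. The allocation is nonincreasing, so the mechanism is truthful.

In the first case, the error is $\sqrt{ks_{(1)}}$ and the payment is at most
$$
\int_0^{h/k}(kt)^{-1/2}dt+\frac{\sqrt h}k=\frac{3\sqrt h}k.
$$
In the second case, the loss is $2\sqrt h\le2\sqrt{ks_{(1)}}$. The claim follows because $\mathcal L_{(l)}=2\sqrt{s_{(l)}}$. ∎

### B.3 Proof of Theorem 2

Run Mechanism 1 with $y=0$ and with $w$ equal to the function in Lemma 2 for $\star=1$. This mechanism belongs to both classes. By (5) and (6), its ratio is at most $R_1(H)$.

Conversely, suppose that a truthful mechanism with finite ratio $R$ buys only from a lowest-score seller. At $(s,Hv_2,\dots,Hv_M)$ with $s<H$, seller 1 is the only supplier. By (2) and (7), its allocation satisfies (6) with $\ell_1$ on $[1,H)$. Hence $R\ge R_1(H)$.

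Suppose instead that the mechanism is deterministic and uses one supplier. Let $i$ be the supplier when all costs are maximal. By monotonicity, $i$ remains the only supplier when its score alone falls to $t\in[v_i,Hv_i]$. Since $s_{(1)}\le t$, its allocation $x(t)$ satisfies
$$
1/x(t)+tx(t)+\int_t^{Hv_i}x\le2R\sqrt t.
$$
Thus $s\mapsto\sqrt{v_i}\,x(v_is)$ satisfies (6), and again $R\ge R_1(H)$. The asymptotic formula follows from Lemma 2. ∎

### B.4 Proof of Theorem 3

Here $v_i=1$ for all $i$, and our constructions use $q_i=1/M$.

**Part (a), lower bound.** Take a truthful mechanism with finite ratio $R$. At a profile with $s_i=1$, (2) and (7) give
$$
\frac1X+X+\int_1^Hx_i(t,s_{-i})\,dt\le2R.
$$
Hence $R\ge1$, and the integral is at most $2R-2$ for every $i$ and $s_{-i}$. Integrating the inequality $\sum_ix_i\ge1/(2R\sqrt{s_{(1)}})$ over $[1,H]^M$ yields
$$
M(H-1)^{M-1}(2R-2)\ge\frac M{2R}\int_1^Ht^{-1/2}(H-t)^{M-1}dt.
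$$
It follows that
$$
4R(R-1)\ge\int_1^Ht^{-1/2}(1-t/H)^{M-1}dt\ge\mathrm B(1/2,M)\sqrt H-2=4A^2-2.
$$
Since $4R\ge2$, we conclude that $R\ge A$.

**Part (a), upper bound.** We choose the pooled order so that the resulting bound on the winner's payment does not depend on the runner-up's score. Let $Z$ be the minimum of $M$ independent uniform variables on $[0,1]$. For $t\in(0,H]$, define
$$
g(t)=\frac1{2A\sqrt t},\qquad y_0(t)=\mathbb E\,g\big(t+(H-t)Z\big),\qquad w_0=g-y_0\ge0.
$$
Since $g'<0$ and $|g'|$ is decreasing,
$$
w_0'(t)=g'(t)-\mathbb E\big[(1-Z)\,g'(t+(H-t)Z)\big]\le0.
$$
For $t<H$ we have $y_0(t)=M(H-t)^{-M}\int_t^H(H-u)^{M-1}g(u)\,du$. Differentiating gives $(H-t)y_0'=-Mw_0$, so $y_0$ is nonincreasing. Because $\mathbb EZ^{-1/2}=M\,\mathrm B(1/2,M)$, we also have $y_0(0+)=2AM/H$. Therefore
$$
\int_0^m\Big(w_0+\frac{y_0}M\Big)+(H-m)\frac{y_0(m)}M=2A\qquad\text{for all }m\in(0,H],\tag{9}
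$$
since the left side has derivative zero and tends to $2A$ as $m\downarrow0$.

Put $\lambda=(H/M^3)^{1/6}\ge1$ and $T=\lambda^2M^2\le H^{2/3}$. Take $(w,y)=(\lambda g,0)$ on $(0,T)$ and $(w,y)=(w_0,y_0)$ on $[T,H]$. Both $w$ and $w+y$ are nonincreasing. Let $s=s_{(1)}$.

If $s\ge T$, the error is $2A\sqrt s$. By (4), monotonicity and (9), the winner is paid at most $2A$. Each loser is paid $Hy_0(s)/M\le2A$. Since $\sqrt s\ge\lambda M$, the loss is at most
$$
2A\sqrt s+2AM\le2A\sqrt s\,(1+1/\lambda).
$$

If $s<T$, the error is $2A\sqrt s/\lambda$ and only the winner is paid. We have $y\le y_0$ and $w\le w_0+\lambda g\mathbf 1_{(0,T)}$. Hence (4), monotonicity and (9) give
$$
P_j\le2A+\int_0^T\lambda g=2A+\lambda^2M/A.
$$
By Jensen's inequality, $M\,\mathrm B(1/2,M)\ge(\mathbb EZ)^{-1/2}\ge\sqrt M$. Thus $4A^2\ge\sqrt{H/M}=\lambda^3M$, so $P_j\le2A(1+2/\lambda)$. The loss is therefore at most $2A\sqrt s\,(1+3/\lambda)$.

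**Part (b).** At the profile $(s,H,\dots,H)$, the rivals of seller 1 are paid at least $H$ per unit. By (2) and (7), the allocation of seller 1 in a mechanism with ratio $R$ satisfies (6) with $\ell_\infty$. Hence $R\ge R_\infty(H)$.

For the upper bound, let $w$ be the function in Lemma 2 for $\star=\infty$, and let $y=(H^{-1/2}-w)_+$. Then $w+y=\max\{w,H^{-1/2}\}$ is nonincreasing, and $1/(w+y)+Hy=\ell_\infty(w)$. By Lemma 1 and (6), the loss is at most
$$
\ell_\infty(w(s))+sw(s)+\int_s^Hw+\frac{\sqrt H}M\le2R_\infty(H)\sqrt s+\frac{\sqrt H}M.
$$
Divide by $2\sqrt s\ge2$. The asymptotic formulas follow from Lemma 2. ∎

### B.5 Proof of Theorem 4

**Part (a).** Fix $\eta$. Choose the finitely many main-branch mechanisms for $\beta=1$, with $u_i=0$, and scale their sample sizes and payments by $\sqrt\beta$. By Jensen's inequality, passing to lottery form does not increase a ratio. All offered payments are nonnegative. Since the ratios are bounded, expected payments are $O(\sqrt\beta)$, and every supplier delivers at least $\nu\sqrt\beta$ samples for some $\nu>0$.

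Fix a seller of type $(c_i,V_i)$ and the rival reports. Let $u(p,\widetilde V)$ be its expected utility divided by $\sqrt\beta$. Let $u^0\ge u$ be the same quantity when the test is skipped.

Without the test, the main branch is truthful in cost for every $G$. In the side branch, the selected seller has normalized utility $\frac12(2\bar c-c_i)^2-\frac12(p-c_i)^2$. Hence
$$
u^0(p,\widetilde V)\le u^0(c_i,\widetilde V)-\frac\eta{2M}(p-c_i)^2,\qquad u^0(c_i,V_i)\ge\frac{\eta\bar c^2}{2M}.
$$
The function $u^0(c_i,\cdot)$ linearly interpolates uniformly bounded values on a fixed grid. It is therefore $K$-Lipschitz, with $K$ independent of $\tau$, $\beta$, the type and the rival reports. Enlarge $K$ so that it also bounds normalized expected payments, and put $\xi=K\zeta_{\nu\sqrt\beta}(\tau)$.

By Assumption 1, $u(c_i,V_i)\ge u^0(c_i,V_i)-\xi$. If $|\widetilde V-V_i|\ge2\tau$, passing the test requires $|\widehat V_i-V_i|\ge\tau$, so $u(p,\widetilde V)\le\xi$. Otherwise,
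$$
u(p,\widetilde V)\le u(c_i,V_i)+\xi+2K\tau-\frac\eta{2M}(p-c_i)^2.
$$
Choose $\tau\le\eta/2$ small, and then $\beta$ large, so that
$$
2\xi<\frac{\eta\bar c^2}{2M},\qquad \xi+2K\tau<\frac{\eta^3}{2M}.
$$
Then $u(c_i,V_i)>\xi\ge0$, and truth-telling is within $\eta$ of optimal. It also strictly dominates every report that differs from it by at least $\eta$ in either coordinate.

It remains to bound the loss when all reports are within $\eta$ of the truth. Then every $p_i/c_i$ and $G_i/V_i$ lies in $[1/\mu,\mu]$, where $\mu\to1$ as $\eta\to0$. Withholding a payment can only lower the loss. Given $G$, the main branch therefore has expected loss at most
$$
\mu(1+\eta)R^*(H,G)\cdot2\sqrt{\beta\min_ip_iG_i}\le\mu^2(1+\eta)R^*(H,G)\,\mathcal L^{\rm FB}.
$$
A truthful mechanism for $V$ remains truthful for $G$ if we keep its sample sizes and payments. Its loss grows by at most a factor $\mu$, and the first-best loss shrinks by at most a factor $\sqrt\mu$. Thus $R^*(H,G)\le\mu^{3/2}R^*(H,V)$.

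The side branch contributes $O(\eta)\mathcal L^{\rm FB}$, with a constant that depends only on the type bounds. Since $R^*\le2H^{1/4}$ by Theorem 1, a sufficiently small $\eta\le\varepsilon$ proves part (a).

**Part (b).** Fix $V$ and use the units of Section 2.2. Pass to a subsequence along which the ratios converge to their limit inferior $R$, which we may assume finite. Restrict each seller $i$ to the scores $t_l=v_iH^{l/N}$ for $0\le l\le N$.

On this finite set of profiles, expected allocations and payments are bounded, because $0\le s_ix_i\le P_i$ and the loss is bounded. Along a further subsequence they converge. The limit is exactly truthful on the grid and satisfies $1/X+\sum_iP_i\le2R\sqrt{s_{(1)}}$.

Fix a seller and its rivals' grid scores, and write $x^l,P^l$ for its limiting allocation and payment at $t_l$. The incentive constraints imply that $x^l$ is nonincreasing in $l$. Summing the constraints that $t_l$ not imitate $t_{l+1}$, and using participation at $t_N$, gives
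$$
P^l\ge t_lx^l+\sum_{l'>l}(t_{l'}-t_{l'-1})\,x^{l'}.
$$
Extend the allocation to all profiles by rounding scores up to the grid. The extension is monotone, and its payment (2) is the right side above. Buying these quantities deterministically is therefore truthful, with ratio at most $RH^{1/(2N)}$. Letting $N\to\infty$ gives $R\ge R^*(H,V)$. ∎

## Appendix C. Technical Details

### C.1 Proof of Lemma 1

Fix the rivals of seller $i$, and let $m'$ be their lowest score. While $i$ wins with score $t$, it supplies
$$
w(t)+q_iy(t)=(1-q_i)\,w(t)+q_i\,(w+y)(t),
$$
which is nonincreasing in $t$. Once it loses, it supplies the constant $q_iy(m')\le w(m')+q_iy(m')$. The allocation is thus monotone, so the mechanism is truthful.

Substituting into (2) gives the losers' payments and (4). Here $s_{(2)}>H$ is possible only when $j=1$, and then the integral in (2) ends at $H$. Bounding $y$ by its supremum in (4) gives (5). ∎

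### C.2 Proof of Lemma 2

Fix $R>1$, and write $f(z)=z^2+2Rz-1$ and $a=a_\star\in(0,1)$. We have $f(a_1)=2a_1^2>0$. By convexity,
$$
\operatorname{artanh}\frac1R\ge2\operatorname{artanh}\frac1{2R}\ge\operatorname{artanh}\frac1{2R}+\frac1{2R},
$$
so $a_\infty\ge1/(2R)$ and $f(a_\infty)>0$. Thus $f>0$ on $[a,1]$, and $H=H_\star(R)$ is well defined. Write $\ell=\ell_\star$.

**Construction.** For $z\in[a,1]$, set
$$
s=z^2e^{I_R(z)},\qquad x^*=e^{-I_R(z)/2}.
$$
Then
$$
x^*\sqrt s=z,\qquad \frac{d\log x^*}{dz}=\frac{2R}{f(z)},\qquad \frac{d\log s}{dz}=\frac{2(z^2-1)}{zf(z)}.
$$
As $z$ falls from $1$, the score $s$ rises from $1$ and $x^*$ falls from $1$. In particular, $H>1$. Along this arc $\ell(x^*)=1/x^*$, and the identities above give
$$
\big(\ell'(x^*)+s\big)\frac{dx^*}{ds}=\frac R{\sqrt s}.\tag{10}
$$

If $\star=1$, the arc ends at $s_0:=H$. There, $\ell(x^*)+s_0x^*=(a_1+1/a_1)\sqrt H=2R\sqrt{s_0}$.

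If $\star=\infty$, the arc ends at $s=a^2H$ with $x^*=H^{-1/2}$. Continue it up to $s_0:=H/R^2$ by
$$
x^*(s)=\frac{2R}{\sqrt H}\Big(\operatorname{artanh}\frac1R-\operatorname{artanh}\sqrt{s/H}\Big),
$$
and put $x^*=0$ beyond $s_0$. By the definition of $a_\infty$, the function $x^*$ is continuous. On the second arc, $\ell'(x^*)=-H$ and $dx^*/ds=-R/(\sqrt s\,(H-s))$, so (10) holds again. For $s\ge s_0$, the left side of (6) equals $2\sqrt H=2R\sqrt{s_0}$.

In both cases, the two sides of (6) agree at $s_0$, and by (10) they have the same derivative on each arc. Hence $x^*$ satisfies (6), with equality on $[1,s_0]$. Also, $x^*(s)\le s^{-1/2}$ throughout.

**Optimality.** Suppose that $x$ satisfies (6) on $[1,H)$ with $R-\delta$ in place of $R$, where $\delta>0$. Put $U(s)=\int_s^Hx$ and $U^*(s)=\int_s^Hx^*$. If $s<s_0$ and $U(s)>U^*(s)-2\delta$, then
$$
\ell(x(s))+sx(s)<\ell(x^*(s))+sx^*(s).
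$$
The map $t\mapsto\ell(t)+st$ is nonincreasing on $[0,s^{-1/2}]$, so this forces $x(s)>x^*(s)$.

Let $s'$ be the least point such that $U\ge U^*$ on $[s',H]$. We have $s'\le s_0$, because $U^*=0$ on $[s_0,H]$. If $s'>1$, then by continuity $U>U^*-2\delta$ on a left neighborhood of $s'$. There $x>x^*$, and hence $U\ge U^*$, contradicting the choice of $s'$.

Thus $U(1)\ge U^*(1)=2R-2$. Since $\ell(t)+t\ge2$ for all $t$, the left side of (6) at $s=1$ is at least $2R$. This contradicts the assumption on $x$.

We have shown that $R$ is the least feasible constant in (6) when $H=H_\star(R)$. Consequently $H_\star$ is injective.

**Asymptotics.** Let $D=\sqrt{R^2+1}$ and $z_*=D-R$. Partial fractions give
$$
I_R(a)=\frac{2R}D\log\frac{(1-z_*)(a+R+D)}{(a-z_*)(1+R+D)}.
$$
As $R\to\infty$, up to terms of order $R^{-5}$,
$$
z_*=\frac1{2R}-\frac1{8R^3},\qquad a_1=\frac1{2R}+\frac1{8R^3},\qquad a_\infty=\frac1{2R}+\frac7{24R^3}.
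$$
Since $R/D=1-O(R^{-2})$, we get $e^{I_R(a)}\sim(a-z_*)^{-2}$. Therefore $H_1\sim4R^4$ and $H_\infty\sim(12/5)^2R^6$.

As $R\downarrow1$, both $a_1$ and $a_\infty$ tend to $1$, and $I_R(a)\sim2(1-a)$. Hence $H_\star\to1$. The identity
$$
\frac{1-a_\infty}{1+a_\infty}=e^{1/R}\,\frac{R-1}{R+1}
$$
gives $1-a_\infty\sim e(R-1)$, so $\log H_\infty\sim2e(R-1)$.

Finally, $H_\star$ is continuous and injective, with limits $1$ and $\infty$. It is therefore an increasing bijection of $(1,\infty)$. ∎
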